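# Learning Hamiltonian Systems from Noisy Data without Noise Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

We introduce the harmonic loss, an explicit loss function for learning Hamiltonian systems. Its expectation on noisy data equals its value on the noise-free data, plus a constant that does not depend on the model. The identity is exact and uses no knowledge of the noise level. The noise may be non-Gaussian and may differ between observations, provided it is independent and invariant under rotation of positions into momenta. The loss evaluates the Hamiltonian at complex mono-implicit stages, and versions of every even order are obtained from the Gauss methods. In contrast, we show that least-squares training with any mono-implicit Runge–Kutta method is inconsistent, with or without the mean inverse integrator. For bounded noise and identifiable analytic models, the harmonic loss recovers the Hamiltonian from $n$ observations at the rate $n^{-1/2}$, with the step size and noise level held fixed. Finally, a converse theorem shows that losses of this kind are essentially restricted to Hamiltonian systems.

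## 1 Introduction

Hamiltonian neural networks [2] approximate the function $H$ in the system

$$\dot y=f(y)=J\nabla H(y),\qquad J=\begin{bmatrix}0&I\\-I&0\end{bmatrix},\qquad y=(q,p)\in\mathbb R^{2d},$$

from samples $\tilde y_n=y(t_n)+\delta_n$ of its solutions. A numerical integrator turns the samples into a loss function. Noren, Eidnes and Celledoni [1] observe that mono-implicit Runge–Kutta (MIRK) methods become explicit when the data are inserted at both ends of a step. They average such steps in the mean inverse integrator (MII) and analyse the variance of the resulting residual at the true vector field.

Variance can be reduced by collecting more data. However, inserting noisy points into the model also moves the minimiser of the expected loss, and this error remains however much data is collected. We ask whether a loss can be explicit in the two observations, have high order, and have no such bias.

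It can. The simplest example is

$$\ell(x,y)=|y-x|^2-4h\operatorname{Im}H(Y)+h^2\operatorname{Re}\big(\nabla H(Y)^T\nabla H(Y)\big),\qquad Y=\frac{x+y}{2}-\frac i2J(y-x).\tag{1}$$

For $y-x=\mathcal O(h)$, this is the squared residual of the midpoint method up to $\mathcal O(h^4)$. Under the Gaussian noise model of [1], and for instance for polynomial $H$, it satisfies

$$\mathbb E\,\ell(x+\delta,y+\delta')=\ell(x,y)+4d\sigma^2$$

for all $x$, $y$, $h$ and $\sigma$. Our contributions are the following:

- We show that **every MIRK method has a noise bias**, and that the MII does not remove it even on arbitrarily long trajectories (Theorem 4.1).
- We introduce the **harmonic loss**, which is explicit, has no noise bias and is available at every even order. Its implicit limit agrees to second order with the loss obtained by optimising the initial state (Proposition 5.1 and Theorem 5.3).
- We prove that **Hamiltonian structure is essentially necessary** for such a loss to exist (Theorem 5.4).
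- We give **error bounds for the learned Hamiltonian** at a fixed noise level (Theorem 6.1 and Corollary 6.2).

## 2 Related work

Symplectic integrators are used to learn Hamiltonians in [3, 4] and, more recently, in [5, 6]. The effect of the integrator on noise-free data is analysed in [7]. Noise is addressed in [1] by averaging and in [3] by initial state optimisation (ISO). For a pair of observations, fitting the initial state to both points is orthogonal regression onto the graph of the integrator. In nonlinear models, orthogonal regression has a bias of order $\sigma^2$ caused by curvature [8].

Noise in the arguments of a model is the subject of errors-in-variables regression. The closest statistical work is the corrected score method [9, 10]. It removes Gaussian noise of known variance, and can be implemented by adding imaginary noise to the argument of an entire function [11]. The variance may instead be obtained from Gaussian replicates of the same point [12], and the point $Y$ in (1) resembles the complex points used for that purpose. In equation discovery, noise bias is analysed in [13] and corrected by Gaussian deconvolution of the candidate terms in [14]. Our construction needs neither the variance, nor replicates, nor normality.

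The geometric ingredients are classical. Generating functions of symplectic Runge–Kutta methods are due to Lasagni, see [15, Ch. VI.5]. Generating functions with explicit stages appear in [16], and generating functions are learned from data in [17]. We use them in the variables $q+ip$ and $q-ip$, where the generating function of the flow is the phase of the semiclassical coherent-state propagator [18]. It is familiar from that theory, and from [19], that such a phase measures the squared distance to the classical graph. Theorem 5.3(ii)–(iii) is a discrete, quantitative version of this fact. The term $\operatorname{Im}H(Y)$ is also a complex-step derivative [20]. To our knowledge, these functions have not been used to remove measurement noise.

## 3 Background on numerical integration and noise

**MIRK methods and the MII:** A MIRK method has real coefficients with $\sum_jb_j=1$, and increment

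$$\Psi(x,y)=\sum_{j=1}^sb_jk_j,\qquad k_j=f\Big(x+v_j(y-x)+h\sum_{l<j}d_{jl}k_l\Big).$$

Explicit Runge–Kutta methods are the case $v=0$. Given $\tilde y_0,\dots,\tilde y_N$, let $X_n=h\sum_{l<n}\Psi(\tilde y_l,\tilde y_{l+1})$. The MII of [1] is $\overline y_n=\frac1N\sum_{j\ne n}(\tilde y_j+X_n-X_j)$. If $\Pi$ subtracts the mean over $n=0,\dots,N$, then

$$\tilde y-\overline y=\tfrac{N+1}{N}\,\Pi(\tilde y-X).\tag{2}$$

The MII loss is the squared norm of (2), averaged over trajectories. For $N=1$ it is a multiple of the one-step least-squares loss.

**Gauss methods:** The $s$-stage Gauss method is the collocation method at the Gauss nodes $c_j\in(0,1)$. It has order $2s$, positive weights $b_j$, and coefficients satisfying

$$b_ja_{jl}+b_la_{lj}=b_jb_l,\tag{3}$$

see [15, Ch. II.1 and VI.4]. We write $\Phi_t$ for its step of size $t$, and $\varphi_t$ for the exact flow.

**Complex notation:** On $\mathbb C^{2d}$, the product $a\cdot c=a^Tc$ is bilinear and $|a|$ is the Hermitian norm. The matrices

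$$P=\tfrac12(I+iJ),\qquad \bar P=\tfrac12(I-iJ)$$

are complementary orthogonal projections that commute with $J$. They satisfy

$$P^T=\bar P,\qquad JP=-iP,\qquad J\bar P=i\bar P,\qquad |Pa|^2=|\bar Pa|^2=\tfrac12|a|^2\quad\text{for real }a.\tag{4}$$

Fix a bounded convex set $\Omega\subset\mathbb R^{2d}$ and constants $R,B>0$. Let $D_r$ be the set of points of $\mathbb C^{2d}$ at distance less than $r$ from $\Omega$. For $H$ holomorphic on $D_{4R}$, put $\|H\|=\sup_{D_{4R}}|\nabla H|$. We call $H$ *real* if it is real at real points.

**Definition 3.1 (Circular noise).** A random vector $\delta\in\mathbb R^{2d}$ with finite second moment is *circular* if $e^{\alpha J}\delta$ has the same law as $\delta$ for all $\alpha\in\mathbb R$.

Circular noise has mean zero. Examples are $\mathcal N(0,\sigma^2I)$, any isotropic law, and independent isotropic noise of a different size in each plane $(q_j,p_j)$. The exact states are treated as deterministic, so the law of the noise may depend on both time and state.

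## 4 Noise bias of MIRK methods and the mean inverse integrator

Consider the model $H_\theta=\theta K(p)$ with $d=1$ and true parameter $\theta=1$. All consistent Runge–Kutta methods integrate this system exactly, so any error in $\theta$ is caused by the noise. Suppose that $M$ trajectories with momentum $p$ are each observed at $N+1$ times, with independent $\mathcal N(0,\sigma^2I)$ noise and $\sigma>0$.

**Theorem 4.1.** *Take any MIRK method. In each of the following cases, the minimiser of the MII loss converges almost surely, as $M\to\infty$, to a number $\theta_N$ that does not depend on $h$.*

1. *If $K(p)=p^2/2$ and $p\neq0$, then $\theta_N=(1+\kappa_N\sigma^2/p^2)^{-1}$, where $\kappa_N>0$ depends only on $N$ and the method.*
2. *If $K(p)=-\cos p$ and $\sin p\ne0$, then $\theta_N\to1/\lambda(\sigma)$ as $N\to\infty$, where*
$$\lambda(\sigma)=\sum_jb_j\exp\big(-\tfrac12\sigma^2(v_j^2+(1-v_j)^2)\big).$$
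*If $\lambda(\sigma)=0$, the limit is $0$ instead. The limit equals the true value for at most finitely many $\sigma$, and for none if all $b_j\ge0$.*

The proof is in Appendix A. The first case is the usual attenuation in regression with noisy inputs. Averaging reduces it, since $\kappa_N=\mathcal O(1/N)$. The second bias arises because the noise changes the mean of each stage, and averaging leaves it in place.

## 5 Harmonic loss for handling noisy data

**A complex mono-implicit stage:** We replace the scalar $v_j$ of a MIRK stage by the matrix $\bar P$:

$$Y(x,y)=x+\bar P(y-x)=Px+\bar Py.$$

This is the point in (1). It depends on $x$ only through $q+ip$, and on $y$ only through $q-ip$.

**Proposition 5.1.** *Let $\delta,\delta'$ be independent and circular, and put $Y=Y(x,y)$ and $Z=P\delta+\bar P\delta'$. Let $F$ be holomorphic on an open set that almost surely contains the disc $\{Y+\zeta Z:|\zeta|\le1\}$, and let $F(Y+Z)$ be integrable. Then $\mathbb EF(Y+Z)=F(Y)$. Consequently, the loss $\ell(x,y)=|y-x|^2+\operatorname{Im}F(Y(x,y))$ satisfies*

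$$\mathbb E\,\ell(x+\delta,y+\delta')=\ell(x,y)+\mathbb E|\delta|^2+\mathbb E|\delta'|^2.\tag{5}$$

*Proof.* The pair $(e^{\alpha J}\delta,e^{-\alpha J}\delta')$ has the law of $(\delta,\delta')$. By (4), $e^{-i\alpha}Z$ therefore has the law of $Z$. Fubini's theorem and the mean value property give

$$\mathbb EF(Y+Z)=\mathbb E\,\frac1{2\pi}\int_0^{2\pi}F(Y+e^{-i\alpha}Z)\,d\alpha=F(Y).$$

Expanding $\mathbb E|y-x+\delta'-\delta|^2$ gives (5). ∎

We call a loss satisfying (5) *noise-exact*. The loss (1) corresponds to $F=-4hH+ih^2\nabla H\cdot\nabla H$. Under Gaussian noise, the proposition applies to it whenever $H$ is entire of exponential type, that is, $|H(u)|\le Ce^{C|u|}$. This covers polynomials and trigonometric features. With $m=(x+y)/2$ and $w=y-x$, Taylor expansion about $m$ turns (1) into

$$|w-hJ\nabla H(m)|^2+\mathcal O(h|w|^3+h^2|w|^2).$$

**Losses of arbitrary order:** It remains to choose $F$ so that the loss accurately measures the distance from $y$ to the flow of $x$. For $g=(g_1,\dots,g_s)\in(\mathbb C^{2d})^s$, use the Gauss coefficients to define

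$$(Gg)_j=\sum_l\big(a_{jl}P+(b_l-a_{jl})\bar P\big)g_l,\qquad \langle g,g'\rangle=\sum_jb_j\,g_j\cdot g_j',$$

$$\mathcal A(g)=\sum_jb_jH\big(Y-it(Gg)_j\big)+\frac{it}2\langle g,Gg\rangle.$$

**Definition 5.2 (Harmonic loss).** Starting from $g^{(0)}=0$, let

$$g_j^{(r+1)}=\nabla H\big(Y-it(Gg^{(r)})_j\big),\qquad S_t^{(k)}(Y)=\mathcal A(g^{(k)}).$$

The *harmonic loss* with $s$ nodes and $k\ge1$ sweeps, for observations a time $t$ apart, is

$$\ell_t^{(k)}(x,y)=|y-x|^2-4t\operatorname{Im}S_t^{(k)}\big(Y(x,y)\big).$$

No equation has to be solved. The cost is $s(k-1)+1$ evaluations of $\nabla H$ and $s$ evaluations of $H$. The choice $s=k=2$, which gives order four in Theorem 6.1, uses three gradients. Since $S_t^{(k)}$ is holomorphic, stopping after finitely many sweeps does not affect Proposition 5.1.

**Theorem 5.3.** *Let $H$ be real with $\|H\|\le B$, and let $t>0$ satisfy $\varepsilon:=tB/R\le\frac14$. Then $S_t=\lim_kS_t^{(k)}$ exists and is holomorphic on $D_{2R}$. Denote the corresponding loss by $\ell_t$. For all $s$ and $k$, all real $x\in D_R$ and all real $y$ with $|y-x|\le R$:*

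- *(i) $\;|\ell_t^{(k)}(x,y)-\ell_t(x,y)|\le4R^2\varepsilon^{2k+2}$;*
- *(ii) $\;\frac23|y-\Phi_t(x)|^2\le\ell_t(x,y)\le\frac43|y-\Phi_t(x)|^2$;*
- *(iii) near each point of the graph of $\Phi_t$, we have $\ell_t=2\rho^2+\mathcal O(\rho^3)$, where $\rho$ is the Euclidean distance from $(x,y)$ to the graph.*

The proof is in Appendix B. Note that

$$\rho^2=\min_{x_0}\big(|x-x_0|^2+|y-\Phi_t(x_0)|^2\big).$$

Thus $\ell_t/2$ has the same quadratic part as the ISO loss for a pair of points. Its higher-order terms remove the bias.

**Why the system should be Hamiltonian:** MIRK losses can be used for any vector field, so one may ask whether the same is true of noise-exact losses. In the next result, $\omega(a,c)=a\cdot Jc$ is the symplectic form and $L_f$ is the Lie derivative.

**Theorem 5.4.** *Let $f$ be a smooth vector field on a convex open set, and let $\Lambda_h(x)=x+hf(x)+\mathcal O(h^2)$ be a smooth one-step map. Let*

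$$\ell_h(x,y)=|y-x|^2+h\,u(h,x,y),$$

*with $u$ smooth near the points $(0,x,x)$. Suppose that, locally and for small $h>0$, the gradient of $\ell_h$ vanishes on the graph of $\Lambda_h$, and (5) holds for all independent circular noises of sufficiently small support.*

*Then $\operatorname{div}f=0$, and $L_f\omega$ is the real part of a 2-form holomorphic in $q+ip$. In particular, $f$ is Hamiltonian if $d=1$. For any $d$, it is Hamiltonian everywhere if it is Hamiltonian on some nonempty open set.*

The proof is in Appendix C. The theorem excludes every system that contracts volume, and every compactly supported non-Hamiltonian perturbation of a Hamiltonian system.

## 6 Error of the learned Hamiltonian

**Averaging over pairs:** As in the MII, each observation can be compared with several others. Let the data come from a real Hamiltonian $H_*$ with $\|H_*\|\le B/2$, and let the exact observed states lie in $\Omega$. The noises are independent and circular, with

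$$\mathbb E|\delta|^2\le\nu^2,\qquad \mathbb P(|\delta|>R)\le\pi_R.$$

Choose in advance a set $\mathcal P$ of pairs $(\tilde x,\tilde y)$ of observations. Each pair lies on one trajectory and has a time gap $0<t\le T$, where $\varepsilon:=TB/R\le\frac14$. The trajectories themselves may have any length.

If each observation occurs in at most $m$ pairs, put $n=|\mathcal P|/m$. For example, using all pairs on $M$ trajectories of $N+1$ points gives $n=M(N+1)/2$. Define the training loss and the flow error by

$$\mathcal L(H)=\frac1{|\mathcal P|}\sum_{\mathcal P}\Big(|\tilde y-\tilde x|^2-4t\,\chi(\tilde Y)\operatorname{Im}S_t^{(k)}(\tilde Y)\Big),\qquad \mathcal E(H)^2=\frac1{|\mathcal P|}\sum_{\mathcal P}|\varphi_t^H(x)-y|^2.$$

Here $(x,y)$ is the noise-free pair and $\tilde Y=Y(\tilde x,\tilde y)$. The cut-off $\chi$ is the indicator function of $D_{3R/2}$. It keeps outliers from leaving the domain of $H$, and it is never active when $\pi_R=0$.

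**Theorem 6.1.** *Let $\mathcal H$ be any class of real Hamiltonians with $\|H\|\le B/2$, and let $\hat H$ be a measurable minimiser of $\mathcal L$ over $\mathcal H$. Put $\gamma=\nu/\sqrt n+\pi_R$. Then*

$$\mathbb E\,\mathcal E(\hat H)^2\le8\inf_{H\in\mathcal H}\mathcal E(H)^2+C\big(T\gamma+\varepsilon^2\varepsilon^{2k}+\varepsilon^{4s+2}\big).\tag{6}$$

*Suppose in addition that $H_*\in\mathcal H$ and that $\mathcal E(H)\ge c_0T\|H-H_*\|$ on $\mathcal H$, for some $c_0>0$. Then*

$$\big(\mathbb E\|\hat H-H_*\|^2\big)^{1/2}\le C\Big(\frac\gamma T+\varepsilon^{2k}+\varepsilon^{2s}\Big).\tag{7}$$

*The constants depend only on $\Omega$, $R$, $B$ and, in (7), on $c_0$.*

The proof is in Appendix D. The bound (6) does not depend on the number of parameters in the model.

The extra hypothesis in (7) says that noise-free data identify the model. We have

$$\varphi^H_t(x)-\varphi^{H_*}_t(x)=tJ\nabla(H-H_*)(x)+\mathcal O(t^2\|H-H_*\|).$$

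The hypothesis therefore holds for small $T$ in a finite-dimensional linear model whose gradient Gram matrix on the data, with weights $(t/T)^2$, is uniformly positive definite.

For noise bounded by $R$, take $s=k\ge\log n$. Then (7) is $\mathcal O(n^{-1/2})$ with $T$ and the noise level fixed. The term $\nu/(T\sqrt n)$ has the same size as the error in fitting the slope of a straight line to $n$ noisy points on an interval of length $T$.

For Gaussian noise, $\pi_R$ is exponentially small in $R^2/\nu^2$. For models such as those in Theorem 4.1, this term can be removed.

**Corollary 6.2.** *Suppose that the noise is Gaussian and that $\mathcal H$ lies in a finite-dimensional space of entire functions of exponential type. Omit $\chi$, and replace $S_t^{(k)}$ by its Taylor polynomial of degree $2k$ in $t$. Then (6) and (7) hold with $\varepsilon^{2k}$ replaced by $(2\varepsilon)^{2k}$ and with $\gamma=C'/\sqrt n$, where $C'$ may also depend on $s$, $k$, $\nu$ and the space.*

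*In particular, let $s=k$ tend to infinity sufficiently slowly with $n$. Under the hypotheses of (7), $\|\hat H-H_*\|\to0$ in mean square at every fixed noise level.*

## 7 Examples

The problems of Section 4 can be solved in closed form, and the true parameter is $\theta=1$ in both.

**Free particle:** For $H_\theta=\theta p^2/2$, the momentum component of $Y$ is $m_p+\frac i2w_q$. The loss (1) and the loss $\ell_h$ with $s=1$ are, respectively,

$$w_p^2+(w_q-h\theta m_p)^2-\tfrac14h^2\theta^2w_q^2\qquad\text{and}\qquad w_p^2+\frac{(w_q-h\theta m_p)^2}{1+h^2\theta^2/4}.$$

In the first expression, the noise adds $\sigma^2/2$ to the means of both $m_p^2$ and $w_q^2/4$, and the two contributions cancel. The expected losses have the following minimisers.

| Loss | Minimiser | Value at $\sigma=0.05$, $p=0.2$, $h=0.1$ |
|---|---|---|
| RK4, one-step | $(1+\sigma^2/p^2)^{-1}$ | 0.941 |
| Midpoint or MIRK4, one-step | $(1+\sigma^2/(2p^2))^{-1}$ | 0.970 |
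| Loss (1) | $(1-h^2/4)^{-1}$ | 1.003 |
| Loss $\ell_h$ | $1$ | 1 |

**Periodic kinetic energy:** Let $H_\theta=-\theta\cos p$ and $p=\pi/2$. On long trajectories, the MII with MIRK4 converges to

$$\frac{3}{e^{-\sigma^2/2}+2e^{-\sigma^2/4}}=1+\frac{\sigma^2}3+\mathcal O(\sigma^4)$$

for every $h$. For every $\sigma$, the expectation of (1) is minimised at

$$\frac{2\sinh(h/2)}{h\cosh^2(h/2)}=1-\frac{5h^2}{24}+\mathcal O(h^4).$$

## 8 Conclusion

Inserting noisy data into a MIRK method causes a bias that averaging over trajectories does not remove. For Hamiltonian systems, the bias disappears when a generating function is evaluated at one complex mono-implicit stage, because circular noise leaves the mean of a holomorphic function of that stage unchanged. This gives explicit losses of every even order, and consistent estimators that need no estimate of the noise level.

**Limitations:** The model must be analytic and must be evaluated in complex arithmetic. For finite $k$, the loss need not be bounded below over unconstrained parameters, so the bound on $\|H\|$ has to be enforced. The noise must be independent in time and circular. If positions and momenta have different noise levels, their ratio is needed in order to rescale the variables. The results are theoretical, and we have not tested the loss in neural network training.

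## A Proof of Theorem 4.1

The vector field is $(\theta K'(p),0)$, so the coefficients $d_{jl}$ have no effect. We get $\Psi(\tilde y_n,\tilde y_{n+1})=(\theta\psi_n,0)$ with

$$\psi_n=\sum_jb_jK'\big(p+(1-v_j)\delta_n^p+v_j\delta_{n+1}^p\big).$$

Put $\mu=\mathbb E\psi_0$, $W_n=\sum_{l<n}\psi_l$ and $\tau=(0,1,\dots,N)$, so that $\mathbb EW=\mu\tau$. Only the $q$-component of (2) depends on $\theta$. It is a fixed multiple of

$$\Pi\delta^q+h\,\Pi\big(K'(p)\tau-\theta W\big).$$

The noise $\delta^q$ is centred and independent of $W$. Up to a positive factor and an additive constant, the expected loss is therefore

$$(K'(p)-\theta\mu)^2+\theta^2V_N,\qquad V_N=\frac{\mathbb E|\Pi(W-\mathbb EW)|^2}{|\Pi\tau|^2}.$$

As a function of the noise, $\psi_0$ is continuous and equals $K'(p+\delta)$ when $\delta_0^p=\delta_1^p=\delta$. It is thus nonconstant and has positive variance. Since $\psi_0=(\Pi W)_1-(\Pi W)_0$, it follows that $V_N>0$.

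The empirical loss is quadratic in $\theta$. By the strong law of large numbers applied to its coefficients, its minimiser converges to

$$\theta_N=\frac{K'(p)\,\mu}{\mu^2+V_N}.$$

The variables $\psi_l$ and $\psi_{l'}$ are independent for $|l-l'|>1$, so $\operatorname{Var}W_n\le3n\operatorname{Var}\psi_0$. With $|\Pi\tau|^2=N(N+1)(N+2)/12$, this gives $V_N\le18\operatorname{Var}\psi_0/(N+2)$.

In the first case, $\mu=p$ and $W-\mathbb EW$ is linear in the noise. Hence $V_N=\kappa_N\sigma^2$, which proves the claim. In particular, $\kappa_1=(b^Tv)^2+(1-b^Tv)^2$.

In the second case, the Gaussian characteristic function gives $\mu=\lambda(\sigma)\sin p$, and the limit follows from $V_N\to0$. The function $\lambda-1$ is a real exponential sum in $\sigma^2$ that tends to $-1$ at infinity, so it has finitely many zeros. If all $b_j\ge0$, then $0<\lambda(\sigma)\le e^{-\sigma^2/4}<1$. ∎

## B Proof of Theorem 5.3

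**The operator $G$:** Write $|g|_\infty=\max_j|g_j|$. Let $\phi$ be the polynomial of degree less than $s$ with $\phi(c_l)=g_l$. Gauss quadrature gives $\int_0^1|\phi|^2=\sum_lb_l|g_l|^2\le|g|_\infty^2$. By the Cauchy–Schwarz inequality,

$$\Big|\sum_la_{jl}g_l\Big|^2=\Big|\int_0^{c_j}\phi\Big|^2\le c_j|g|_\infty^2,\qquad \Big|\sum_l(b_l-a_{jl})g_l\Big|^2=\Big|\int_{c_j}^1\phi\Big|^2\le(1-c_j)|g|_\infty^2.\tag{8}$$

The ranges of $P$ and $\bar P$ are orthogonal, so $|Gg|_\infty\le|g|_\infty$ for every $s$.

By (3), the blocks of $G$ satisfy $b_jG_{jl}=b_ja_{jl}P+b_la_{lj}\bar P=(b_lG_{lj})^T$. Hence $\langle g,Gg'\rangle=\langle g',Gg\rangle$.

**Convergence and part (i):** For later use, we allow complex $H$ with $\|H\|\le B$ and complex $t$ with $\varepsilon=|t|B/R\le\frac12$ in this step. Cauchy's estimate gives $|\nabla^2H|\le B/R$ in operator norm on $D_{3R}$. For $Y\in D_{2R}$, the map

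$$\mathcal T(g)_j=\nabla H\big(Y-it(Gg)_j\big)$$

sends the ball $|g|_\infty\le B$ into itself, with Lipschitz constant at most $\varepsilon$. It has a unique fixed point $g^*$ in this ball, and $|g^{(k)}-g^*|_\infty\le\varepsilon^kB$. The convergence is uniform. Thus $S_t=\mathcal A(g^*)$ is holomorphic in $(t,Y)$, and in any parameter on which $H$ depends holomorphically.

The symmetry of $G$ gives

$$\mathcal A'(g)\Delta=it\,\langle g-\mathcal T(g),G\Delta\rangle,\qquad |\mathcal A''(g)(\Delta,\Delta)|\le|t|(1+\varepsilon)|\Delta|_\infty^2.$$

So $g^*$ is a stationary point of $\mathcal A$, and Taylor's formula yields

$$|t|\,|S_t^{(k)}-S_t|\le|t|^2B^2\varepsilon^{2k}=R^2\varepsilon^{2k+2}.\tag{9}$$

For $x,y$ as in the theorem, $|Y(x,y)-x|=|y-x|/\sqrt2<R$. Hence $Y(x,y)\in D_{2R}$, and (9) proves (i).

Stationarity also gives $\nabla S_t=\sum_jb_jg_j^*$. Differentiating the fixed-point equation with respect to $Y$ in a direction $a$ gives $|\dot g^*|_\infty\le\frac BR|a|+\varepsilon|\dot g^*|_\infty$. Therefore

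$$|t|\,|\nabla^2S_t|\le\frac{\varepsilon}{1-\varepsilon}.\tag{10}$$

**Part (ii):** Now let $H$, $t$ and $x$ be real. The Gauss equations are

$$U_j=x+t\sum_la_{jl}Jg_l,\qquad g_j=\nabla H(U_j).$$

By (8) and the same contraction argument, they have a unique solution with $|g|_\infty\le B$, and it is real. Put $\bar g=\sum_lb_lg_l$ and $y^\circ=\Phi_t(x)=x+tJ\bar g$. For $Y=Y(x,y^\circ)$, the identities (4) give

$$U_j-Y=t\sum_l\big(a_{jl}P+(a_{jl}-b_l)\bar P\big)Jg_l=-it(Gg)_j.$$

Thus $g=g^*$ at this $Y$. The values $H(U_j)$ are real and $\operatorname{Re}G_{jl}=\frac12b_lI$, so

$$\operatorname{Im}S_t(Y)=\frac t2\operatorname{Re}\langle g,Gg\rangle=\frac t4|\bar g|^2,\qquad \nabla S_t(Y)=\bar g.$$

The first identity gives $\ell_t(x,y^\circ)=0$. The second gives, at the same point,

$$\nabla_y\ell_t=2tJ\bar g-4t\operatorname{Im}(P\bar g)=0,\qquad \nabla_x\ell_t=-2tJ\bar g-4t\operatorname{Im}(\bar P\bar g)=0.$$

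On the ball $|y-x|\le R$, which contains $y^\circ$, the second derivative of $\ell_t$ with respect to $y$ in a real direction $a$ is

$$2|a|^2-4t\operatorname{Im}\big(\bar Pa\cdot\nabla^2S_t\,\bar Pa\big).$$

By (4), (10) and $\varepsilon\le\frac14$, this lies between $\frac43|a|^2$ and $\frac83|a|^2$. Taylor's formula about $y^\circ$ proves (ii).

**Part (iii):** At a point of the graph, the quadratic Taylor term of $\ell_t$ in the direction $X=(a,c)$ is

$$Q(X)=|c-a|^2-2t\operatorname{Im}\big(Y(X)\cdot\nabla^2S_t\,Y(X)\big).$$

Let $\mathcal J(a,c)=(Ja,-Jc)$. This is an isometry with $\mathcal J^2=-I$ and $Y(\mathcal JX)=-iY(X)$. Hence

$$Q(X)+Q(\mathcal JX)=|c-a|^2+|c+a|^2=2|X|^2.\tag{11}$$

The gradient of $\ell_t$ vanishes along the graph, so the tangent space $V$ lies in the kernel of $Q$. Polarising (11) at $X$ and $\mathcal JX'$, with $X,X'\in V$, gives $X\cdot\mathcal JX'=0$. By dimension, $\mathcal JV$ is the normal space. On this space, (11) reads $Q=2|\cdot|^2$. Expanding $\ell_t$ about the nearest point of the graph proves (iii). ∎

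## C Proof of Theorem 5.4

By (5), the noise does not change the mean of $u$. Take $\delta'=0$ and $\delta=re^{\alpha J}a$, with $\alpha$ uniformly distributed on $[0,2\pi)$. The terms of order $r^2$ give

$$a\cdot u_{xx}a+Ja\cdot u_{xx}Ja=0\qquad\text{for all }a.$$

Thus $u_{xx}$ anticommutes with $J$, and the same argument applies to $u_{yy}$. By continuity, both statements hold at $(0,x,x)$.

Divide the stationarity conditions on the graph by $h$ and let $h\to0$. This gives

$$2f(x)=u_x(0,x,x)=-u_y(0,x,x).$$

Differentiating, we find $2f'=u_{xx}+u_{xy}$ and $2f'^T=-u_{xy}-u_{yy}$. Hence $2(f'+f'^T)=u_{xx}-u_{yy}$ anticommutes with $J$. Such a matrix has trace zero, so $\operatorname{div}f=0$.

Let $A$ be the skew-symmetric part of $f'$. The matrix of $L_f\omega$ is $Jf'+f'^TJ=JA-AJ$, which also anticommutes with $J$. In the coordinates $q+ip$, this means that $L_f\omega=\beta+\bar\beta$ for a form $\beta$ of type $(2,0)$. The form $L_f\omega$ is closed, and the $(2,1)$-component of this equation is $\bar\partial\beta=0$. So $\beta$ is holomorphic.

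If $d=1$, there are no nonzero $(2,0)$-forms. If $f$ is Hamiltonian on an open set, then $\beta$ vanishes there, and hence everywhere by the identity theorem. In both cases $L_f\omega=0$, and $f$ is Hamiltonian by the Poincaré lemma. ∎

## D Proofs of Theorem 6.1 and Corollary 6.2

We write $\operatorname{avg}$ for the mean over $\mathcal P$. Adding a real constant to $H$ does not change the loss, so we normalise all Hamiltonians to vanish at a fixed point of $\Omega$. Then $\|H\|\le B$ implies $|H|\le C$ on $D_{4R}$.

**The noise-free loss:** Let $x\in\Omega$. By (8) and Picard iteration, both $\Phi_t(x)$ and $\varphi_t(x)$ are holomorphic for $|t|<R/B$ and stay within distance $R$ of $x$. Their difference is $\mathcal O(t^{2s+1})$. The Schwarz lemma gives

$$|\Phi_t(x)-\varphi_t(x)|\le\eta:=2R\varepsilon^{2s+1},\qquad 0<t\le T.$$

Each noise-free pair has $|y-x|\le R/4$, so Theorem 5.3(ii) applies. For $\mathcal L_0(H)=\operatorname{avg}\ell_t(x,y)$, it gives

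$$\mathcal E(H)^2\le3\mathcal L_0(H)+2\eta^2,\qquad \mathcal L_0(H)\le\tfrac83\big(\mathcal E(H)^2+\eta^2\big).\tag{12}$$

**The fluctuation:** Let $\mathcal B$ be the Hilbert space of square-integrable holomorphic functions on the bounded set $\{|t|<R/(2B)\}\times D_{2R}$. By Appendix B, $|S_t^{(k)}|\le\sup|H|+RB/4$ on this set. Thus $\|S^{(k)}\|_{\mathcal B}\le C$ for all $s$ and $k$, and all complex $H$ with $\|H\|\le B$.

For $0\le t\le T$ and $Y\in D_{3R/2}$, let $e_{t,Y}\in\mathcal B^*$ denote evaluation at $(t,Y)$. The mean value inequality and Cauchy's estimate give

$$\|e_{t,Y}\|\le C,\qquad \|e_{t,Y}-e_{t,Y'}\|\le C|Y-Y'|.$$

For each pair, with $Y=Y(x,y)$, put

$$\xi=t\big(\chi(\tilde Y)e_{t,\tilde Y}-e_{t,Y}\big),\qquad \Xi=\operatorname{avg}\xi.$$

These random functionals do not depend on the model $H$.

Let $E$ be the event that both noises of the pair have norm at most $R$. On $E$, we have $|\tilde Y-Y|\le R$, so the disc in Proposition 5.1 lies in $D_{3R/2}$. Conditional on $E$, the two noises remain independent and circular. The proposition therefore gives $\mathbb E[\mathbf 1_E\,\xi]=0$, and hence $\|\mathbb E\xi\|\le CT\pi_R$.

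Both on and off $E$, we have $\|\xi\|^2\le CT^2(|\delta|^2+|\delta'|^2)$. Each $\xi$ is independent of all but at most $2m$ terms of the average. Expanding the square in the Hilbert space $\mathcal B^*$ gives

$$\mathbb E\|\Xi\|^2\le CT^2\Big(\frac{m\nu^2}{|\mathcal P|}+\pi_R^2\Big)\le CT^2\gamma^2.\tag{13}$$

**Comparison of the losses:** For complex $H$ with $\|H\|\le B$, define

$$\Theta(H)=\operatorname{avg}\,t\big(S_t^{(k)}-S_t\big)(Y)+\Xi(S^{(k)}).$$

By (9), $|\Theta(H)|\le\Gamma:=R^2\varepsilon^{2k+2}+C\|\Xi\|$. For real $H$,

$$\mathcal L(H)=\mathcal L_0(H)-4\operatorname{Im}\Theta(H)+\operatorname{avg}\big(|\tilde y-\tilde x|^2-|y-x|^2\big),\tag{14}$$

and the last term does not depend on $H$.

Let $H\ne H_0$ belong to $\mathcal H$. The function $\zeta\mapsto\Theta(H_0+\zeta(H-H_0))$ is holomorphic and bounded by $\Gamma$ on the disc of radius $B/(2\|H-H_0\|)$. Hence

$$|\Theta(H)-\Theta(H_0)|\le\frac{4\Gamma}{B}\|H-H_0\|.\tag{15}$$

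This follows from the Schwarz lemma if the radius exceeds one, and from $|\Theta|\le\Gamma$ otherwise.

Since $\mathcal L(\hat H)\le\mathcal L(H_0)$, the relations (12), (14) and (15) give

$$\mathcal E(\hat H)^2\le8\mathcal E(H_0)^2+10\eta^2+\frac{48\,\Gamma}{B}\|\hat H-H_0\|.\tag{16}$$

Now use $\|\hat H-H_0\|\le B$, take expectations, apply (13) and take the infimum over $H_0$. This proves (6).

For (7), take $H_0=H_*$ and put $\Delta=\|\hat H-H_*\|$. Then (16) gives $c_0^2T^2\Delta^2\le10\eta^2+48\Gamma\Delta/B$, so

$$\Delta\le\frac{\sqrt{10}\,\eta}{c_0T}+\frac{48\,\Gamma}{Bc_0^2T^2}.$$

Together with (13) and $T=\varepsilon R/B$, this proves (7). ∎

**Proof of Corollary 6.2:** By (9), $S_t^{(k)}$ and $S_t$ have the same Taylor polynomial $\hat S_t$ of degree $2k$. Since $|S_t|\le C$ for $|t|\le R/(2B)$, Cauchy's estimate gives

$$t\,|\hat S_t-S_t|\le C\varepsilon^2(2\varepsilon)^{2k},\qquad 0<t\le T,$$

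with $C$ independent of $s$ and $k$. This replaces (9) in the bound on $\Theta$.

By the chain rule, $\hat S_t(Y)$ is a fixed polynomial in $t$ and finitely many derivatives of $H$ at $Y$. Let $H$ range over the complexified model space, with the constants adjoined. Then $\hat S$ stays in a finite-dimensional space of functions that are polynomial in $t$ and of exponential type in $Y$. Use this space, with any Hilbert norm, in place of $\mathcal B$. By equivalence of norms, $\|\hat S\|_{\mathcal B}\le C'$ for normalised $H$ with $\|H\|\le B$.

The evaluation functionals now satisfy $\|e_{t,Y}\|\le C'e^{C'|Y|}$ on all of $\mathbb C^{2d}$. Under Gaussian noise, $\xi=t(e_{t,\tilde Y}-e_{t,Y})$ therefore has second moment at most $C'T^2$, and it has mean zero by Proposition 5.1. Thus $\mathbb E\|\Xi\|^2\le C'T^2/n$, and the comparison of the losses goes through unchanged.

For the last claim, choose $s=k\to\infty$ slowly enough that $C'/\sqrt n\to0$, and note that $2\varepsilon\le\frac12$. ∎
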